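# SHARP LIMITS OF PAC LEARNING FOR MARKOV DECISION PROCESSES UNDER INVERSE-C.D.F. SIMULATION

Claude

*Autonomous unpublished manuscript*

**Abstract**— Jain and Varaiya state a bound on the number of simulation runs needed to estimate the values of all policies in a class. They assume that the inverse-c.d.f. simulation functions have pseudo-dimension at most $d$, and that one transition multiplies the initial distribution by at most $K\ge2$. We show that these hypotheses imply no rate of convergence, and we identify the missing parameter. Suppose $N_t\ge t+1$ states carry all but $K^{-t}$ of the initial mass, with $N_t$ nondecreasing. For discount factors $\gamma\ge3/4$, the expected normalized uniform error of $n$ runs is at most a constant times

$$(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\min\Big\{1,\sqrt{d\log N_t/n}\Big\}.$$

Whenever $N_t\ge256d^2t$, a single model with a convex policy class attains this order for all $n$. If the initial distribution has mean at most $M$, where $M\ge256d^2$, we also determine the minimax rate for matching the value of an unknown policy from simulator inputs and outputs. Under a similar moment condition we determine the uniform rate for nonstationary policies.

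## I. INTRODUCTION

When a Markov decision process (MDP) is too large to solve, policies are often compared by simulation. One draws $n$ initial states and noise sequences, runs every policy on these same inputs, and averages the discounted rewards. The comparison is reliable if the averages are close to the true values uniformly over the policy class.

Jain and Varaiya [7] study this procedure as an extension of probably approximately correct (PAC) learning. Their learner sees inputs and total rewards of a simulator running an unknown policy, and must name a policy of nearly the same value. They approach this problem through uniform estimation.

Their Theorem 1 has two hypotheses. The one-step simulation functions have pseudo-dimension at most $d$, and the initial distribution $\lambda$ satisfies $\lambda P\le K\lambda$ for every induced transition kernel $P$. For rewards in $[0,R]$, it asserts that

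$$n=O\Big(\frac{R^2T^2}{\epsilon^2}\Big(\log\frac1\delta+d\log\frac{RT}\epsilon+dT\log K\Big)\Big)\tag{1}$$

runs give uniform accuracy $\epsilon$ with probability $1-\delta$. Here $T$ is the time after which the remaining discounted reward is at most $\epsilon/2$.

We ask what the best bound under these hypotheses is. It turns out that (1) is false in this generality, even for mixtures of two actions. Its proof applies a covering bound for bounded function classes to functions whose values are state labels. The number of states that matter is lost in that step.

The main contribution of this paper is a replacement for (1) with a matching lower bound (Theorem 1). Normalize values to $[0,1]$, put $H=1/(1-\gamma)$, and assume $\gamma\ge3/4$. Three special cases are shown below, with $M\ge256d^2$ and $h$ at least a constant times $\log 2d$.

| Assumption on $\lambda$ | Order of the worst expected uniform error, capped at 1 |
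|---|---|
| $\lambda\{x>Mt\}\le K^{-t}$ for all $t$ | $\sqrt{d\log(MH)/n}$ |
| mean at most $M$ | $\sqrt{d(H\log K+\log M)/n}$ |
| Shannon entropy at most $h$ | $(dh/n)^{\log(1/\gamma)/\log K}$ |

At a small fixed accuracy, the number of runs is thus logarithmic, linear or exponential in $H$. In the middle case, with $M$ fixed, only logarithmic factors can be removed from (1).

For the middle case we also solve the learning problem itself (Theorem 2). Up to a logarithm, it needs at most the square root of the number of runs needed for uniform estimation. Theorem 3 treats nonstationary policies. The lower bounds in Theorems 1 and 3 concern the empirical average under the simulation model of [7], while that of Theorem 2 holds for every learner.

The closest negative result is due to Bartlett and Tewari [2], who show that bounded pseudo-dimension alone does not ensure uniform convergence. With the condition $\lambda P\le K\lambda$, we show that convergence does hold, so the issue is its rate. Other positive results use trajectory trees for finitely many actions [9], Lipschitz continuity [10], or bounds on computation [2]. The work in [7] was developed further in [8]; our references to numbered statements are to [7].

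## II. PRELIMINARIES

States are positive integers. A *model* consists of an initial distribution $\lambda$, a reward $r$ with values in $[0,1]$, and the family $\mathcal P$ of kernels induced by a policy class. Write $F_P(x,y)=\sum_{y'\le y}P(x,y')$. The *simple simulation model* of [7] is

$$f_P(x,u)=\min\{y:F_P(x,y)\ge u\},\qquad x_t=f_P(x_{t-1},\omega_t).$$

Its input is $z=(x_0,\omega_1,\omega_2,\dots)$, where $x_0\sim\lambda$ and the $\omega_t$ are uniform on $(0,1)$, all independent. The return and the value are

$$G_P(z)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}r(x_t),\qquad V(P)=\mathbb E\,G_P.$$

The values in [7] are $\gamma RH$ times ours. For independent inputs $z_1,\dots,z_n$, put

$$\hat V(P)=\frac1n\sum_{i=1}^nG_P(z_i),\qquad U_n=\mathbb E\sup_{P\in\mathcal P}|\hat V(P)-V(P)|.$$

The pseudo-dimension of $\mathcal F=\{f_P:P\in\mathcal P\}$ is the largest number of tests of the form $f_P(x,u)>c$ on which all patterns of outcomes occur as $P$ varies. A model is *admissible* if

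$$\text{P-dim}(\mathcal F)\le d\qquad\text{and}\qquad\lambda P\le K\lambda\ \text{ for all }P\in\mathcal P.$$

These are the hypotheses of [7, Theorem 1].

Throughout, $d\ge1$, $K\ge2$ and $3/4\le\gamma<1$. Hence $H\ge4$, $\gamma^H\ge1/4$ and $\gamma\sqrt2>1.06$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. Suprema and selections are assumed measurable.

*Definition 1 (Profile):* A nondecreasing sequence $(N_t)_{t\ge1}$ with $N_t\ge t+1$ is a *profile* of $\lambda$ if, for each $t$, some set of at most $N_t$ states has mass at least $1-K^{-t}$.

Every distribution on the positive integers has a profile.

The next two lemmas also apply to time-varying kernels $P=(P_1,P_2,\dots)$ whose simulation functions have pseudo-dimension at most $d$ at each step. Fix a time $t$. Put $v=d$ in the stationary case and $v=dt$ in the time-varying case.

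A family of $[0,1]$-valued functions $g_P(z)$ is *$B$-local* if $g_P(z)$ is determined by $z$ and the bits $\mathbf 1\{f_P(x,\omega_i)=y\}$ for $x,y\in B$ and $i\le t$. In the time-varying case, step $i$ uses $f_{P_i}$. The *deviation* of a family is $\mathbb E\sup_P|n^{-1}\sum_ig_P(z_i)-\mathbb Eg_P|$.

*Lemma 1:* Let $\{g_P\}$ be $B$-local, with $|B|\le N$ and $N\ge t+1$.

(a) On any $\ell\ge v$ inputs, the family takes at most $(2e\ell N^3/v)^v$ distinct vectors of values.

(b) If $\mathbb Eg_P\le\sigma^2$ for all $P$, where $0<\sigma\le1$, its deviation is at most

$$C\Big(\sigma\sqrt{\frac{v\log(N/\sigma)}n}+\frac{v\log(N/\sigma)}n\Big).$$

The proof is in the appendix. We apply the lemma to an increasing sequence of sets of states.

*Lemma 2:* Let $B_0\subseteq B_1\subseteq\cdots$ satisfy $|B_k|\le L_k$, where $L_k\ge t+1$. Suppose that, for every $P$, the path $x_0,\dots,x_t$ lies in $B_k$ with probability at least $1-2^{1-k}$. Then the deviation of $r(x_t)$ is at most

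$$C\sum_{k\ge0}(1+k)2^{-k/2}\psi_k,\qquad\psi_k=\min\Big\{1,\sqrt{v\log L_k/n}\Big\}.$$

*Proof:* Let $J$ be the least $k$ with $\psi_k^2\ge2^{-k}$. If $J=0$ there is nothing to prove.

Let $E_k$ be the event that the path lies in $B_k$. Put $g_k=r(x_t)\mathbf 1_{E_k}$ and $g_{-1}=0$. The families $g_k-g_{k-1}$ and $\mathbf 1_{E_k^c}$ are $B_k$-local, with means at most $\sigma_k^2=\min\{1,2^{2-k}\}$.

For $k<J$ we have $v\log L_k/n=\psi_k^2<2^{-k}$ and $\log(L_k/\sigma_k)\le(1+k)\log L_k$. By Lemma 1(b), both families have deviation at most $C(1+k)2^{-k/2}\psi_k$.

The remainder $r(x_t)-g_{J-1}$ lies between $0$ and $\mathbf 1_{E_{J-1}^c}$. Its deviation is therefore at most that of this indicator plus $2^{2-J}$. Since $2^{2-J}\le4\cdot2^{-J/2}\psi_J$, summing proves the lemma. ∎

## III. SHIFTS IN THE SIMULATION MODEL

All our main examples bound the pseudo-dimension in the same way.

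*Lemma 3:* Let the kernels be indexed by a subset of $\mathbb R^d$. If each $F_\theta(x,y)$ is a monotone function of a single coordinate of $\theta$, then $\text{P-dim}(\mathcal F)\le d$.

*Proof:* The test $f_\theta(x,u)>c$ is equivalent to $F_\theta(x,\lfloor c\rfloor)<u$, so it is a threshold test on one coordinate. Among $d+1$ tests, two use the same coordinate. These two show at most three patterns. ∎

Moving mass between two states shifts the noise intervals of all the states between them. We use this to make the simulated reward depend on many binary digits of one parameter.

Let $\theta$ have coordinates in $[0,1]$. For a coordinate $k$ and an integer $a\ge2$, *segment* $(k,a)$ consists of the following consecutive states:

- a left buffer, with relative mass $2^{-a}\theta_k$ and reward $1/2$;
- $4^a-2^a$ cells, each with relative mass $4^{-a}$, and with rewards $1,0,1,0,\dots$;
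- a right buffer, with relative mass $2^{-a}(1-\theta_k)$ and reward $1/2$.

The *block of order $m$* is the distribution $q_\theta$ formed by placing the segments with $k\le d$ and $m<a\le2m$ one after another, each with total mass $1/(dm)$.

A segment has at most $4^a$ states, so a block has at most $2d\,16^m$. The distribution $q_\theta$ is affine in $\theta$, and each of its c.d.f. values is nondecreasing in a single coordinate. Also

$$\sum_y\sup_\theta q_\theta(y)\le1+2^{-m-1}.\tag{2}$$

A block arises from a convex policy class on $2d$ actions. Action $(k,b)$, with $b\in\{0,1\}$, picks a uniform segment of coordinate $k$ and samples it with $\theta_k=b$. The policy gives actions $(k,1)$ and $(k,0)$ probabilities $\theta_k/d$ and $(1-\theta_k)/d$.

The segment selected by the noise does not depend on $\theta$. Let $u\in(0,1]$ be the relative position of the noise within segment $(k,a)$. We call $(2^{-a},1-2^{-a}]$ the *core* of the segment. On the core, the simulated reward is

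$$\tfrac12+\tfrac12\rho_a(u-2^{-a}\theta_k),$$

where $\rho_a$ is the $\pm1$ square wave of half-period $4^{-a}$. The core has length at least $1/2$, and this length is a whole number of periods.

The next lemma chooses $\theta$ digit by digit, as in the classical proof that one-parameter sinusoids have infinite VC-dimension (see [1]).

*Lemma 4:* Let $\Lambda$ be a finite set of pairs $s=(k,a)$. Suppose the input can be generated from independent variables $\zeta$ and $(u_s)_{s\in\Lambda}$, with $u_s$ uniform on the core of $s$, in such a way that

$$2G_\theta(z)=R_\theta(\zeta)+\sum_{s=(k,a)\in\Lambda}W_s\,\chi_s(\zeta)\,\rho_a(u_s-2^{-a}\theta_k).$$

Here $R_\theta$ is arbitrary, $W_s\ge0$ is a constant, and $\chi_s$ is an indicator with mean $p_s$. Then

$$U_n\ge\frac14\sum_{s\in\Lambda}W_s\min\big\{p_s,\sqrt{p_s/n}\big\}.$$

*Proof:* For $s=(k,a)$ put

$$S_s(\theta_k)=\sum_{i=1}^n\chi_s(\zeta_i)\rho_a(u_{s,i}-2^{-a}\theta_k).$$

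Adding $2^{-a}$ to $\theta_k$ reverses the sign of $S_s$. Adding $2^{-a'}$ with $a'<a$ leaves it unchanged.

Start from $\theta_k=0$ and treat the pairs $(k,a)\in\Lambda$ in decreasing order of $a$. Add $2^{-a}$ if the current value of $S_s$ is negative. At the resulting parameter $\hat\theta$, each $S_s$ equals the absolute value it had when it was treated.

The parameter at that moment is determined by the $\zeta_i$ and by the positions for other pairs. Given these, the terms $\rho_a(\cdot)$ in $S_s$ are independent fair signs. Thus $S_s(\hat\theta_k)$ has the law of $|S|$, where $S$ is a sum of $n$ independent variables that equal $\pm1$ with probability $p_s/2$ each and are otherwise zero.

With $\mu=np_s$, we have $\mathbb ES^2=\mu$ and $\mathbb ES^4\le\mu+3\mu^2$. Hölder's inequality gives

$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac12\min\{\mu,\sqrt\mu\}.$$

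Form a second sample by moving every $u_{s,i}$ one half-period, cyclically within its core. It has the same law as the first, and every $S_s$ changes sign. The two empirical values at $\hat\theta$ therefore differ by $n^{-1}\sum_sW_sS_s(\hat\theta_k)$. The expectation of this difference is at most $2U_n$. ∎

## IV. DISCOUNTED-REWARD MDPS

For a profile $(N_t)$, define

$$\varphi_t=\min\Big\{1,\sqrt{d\log N_t/n}\Big\},\qquad\Phi_n=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\varphi_t.$$

We can now state the main result.

*Theorem 1:* Let $K\ge2$ and $3/4\le\gamma<1$.

(a) Every admissible model whose initial distribution has profile $(N_t)$ satisfies $U_n\le C\Phi_n$ for all $n$.

(b) Let $(N_t)$ be nondecreasing with $N_t\ge256d^2t$. There is an admissible model with $\lambda\{x>N_t\}\le K^{-t}$ for all $t$, such that

$$U_n\ge\Phi_n/128\qquad\text{for all }n.$$

It has $2d$ actions, a convex policy class, and $\text{P-dim}(\mathcal P)=d$.

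*Proof:* (a) Fix $t$, and let $B_k$ consist of the $\lfloor N_{t+k}\rfloor$ heaviest states. Since $\lambda P^i\le K^i\lambda$, the path $x_0,\dots,x_t$ fails to lie in $B_k$ with probability at most

$$\sum_{i=0}^tK^{i-t-k}\le2^{1-k}.$$

Apply Lemma 2 and sum over $t$ with weights $(1-\gamma)\gamma^{t-1}$. This gives

$$U_n\le C\sum_{k\ge0}(1+k)2^{-k/2}(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\varphi_{t+k}\le C\Phi_n\sum_{k\ge0}\frac{1+k}{(\gamma\sqrt2)^k}.$$

The last series is bounded by an absolute constant.

(b) *The chain.* Put $m(t)=\lfloor\frac18\log_2N_t\rfloor\ge1$. Let $t_1=1$, and let $t_{j+1}$ be the first $t$ with $m(t)\ge2m(t_j)$. Write $m_j=m(t_j)$. Then $m_j\ge j$, the intervals $(m_j,2m_j]$ are disjoint, and

$$\log N_t\le16m_j\qquad\text{for }t_j\le t<t_{j+1}.\tag{3}$$

The states are arranged in layers $0,1,2,\dots$ and labelled in that order. Each transition moves to the next layer.

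- Layers 0 and 1 have one state each, with reward $1/2$.
- Layer $t_j+1$ is a block of order $m_j$. Every state of the preceding layer enters it with distribution $q_\theta$.
- Every other layer has three states, with rewards $0$, $1/2$ and $1$. It is entered deterministically, at the state whose reward equals the current one.

All blocks use the same $\theta\in[0,1]^d$, so $\mathcal P$ is convex. Lemma 3 gives $\text{P-dim}(\mathcal F)\le d$. Each entry of $P_\theta$ is also monotone in a single coordinate, and $d$ left buffers have independently variable masses. Hence $\text{P-dim}(\mathcal P)=d$.

*The initial distribution.* Set $w=1$ on layer 0, and define layer by layer

$$w(y)=\sup_\theta\sum_xw(x)P_\theta(x,y).$$

By (2), each layer has total weight at most $\prod_j(1+2^{-j-1})<2$. On layer $t$ put $\lambda(y)=K^{-t}w(y)/Z$, where the normalizer $Z$ lies in $[1,3]$. The definition of $w$ gives $\lambda P_\theta\le K\lambda$.

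The layers beyond $t+1$ have mass at most $4K^{-t-2}\le K^{-t}$. The blocks use disjoint sets of digits, so the number of states in layers $0,\dots,t+1$ is at most

$$2d\,16^{m(t)}+9t\le2d\sqrt{N_t}+9t\le N_t.\tag{4}$$

This proves the tail condition.

*The error.* A run that starts in layer 0 draws a reward from block $j$ using $\omega_{t_j+1}$. It keeps this reward until the next block, where the current state is forgotten. The total weight of this reward in the return is $W_j=\gamma^{t_j}-\gamma^{t_{j+1}}$.

Apply Lemma 4 to the segments of the first $J$ blocks. Let $\chi_s$ indicate that the run starts in layer 0 and its noise falls in the core of $s$. On that event, let $u_s$ give the position in the core. Put all the remaining randomness in $\zeta$. Each of the $dm_j$ segments of block $j$ has $p_s\ge1/(6dm_j)$. Letting $J\to\infty$ and using (3), we obtain

$$U_n\ge\frac1{24}\sum_jW_j\min\Big\{1,\sqrt{dm_j/n}\Big\}\ge\frac\gamma{96}\Phi_n\ge\frac{\Phi_n}{128}.\qquad∎$$

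*Corollary 1:* Every admissible model has $U_n\to0$. However, the following hold already for $d=1$, $K=2$ and convex classes on two actions.

(a) For every $n$, some admissible model has $U_n\ge1/128$.

(b) For every positive sequence $b_n\to0$, some admissible model has $U_n\ge b_n$ for all large $n$.

*Proof:* For every profile, $\Phi_n\to0$ by dominated convergence. For (a), take $N_t=256te^n$, so that $\Phi_n=1$.

For (b), choose nondecreasing $N_t\ge256t$ such that $\log N_t\ge n$ for the finitely many $n$ with $128b_n\ge\gamma^t$. Given $n$ with $b_n\le1/128$, let $t\ge1$ be least with $128b_n\ge\gamma^t$. Then $\Phi_n\ge\gamma^{t-1}\ge128b_n$. ∎

Part (a) contradicts Theorem 1 and Corollary 1 of [7]. Indeed, truncating runs at the $\epsilon/2$-horizon changes the estimates by at most $\epsilon/2$. Those statements would therefore make $U_n$ tend to zero uniformly over these models.

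*Corollary 2:* Let $M\ge256d^2$ and $h\ge C_0\log2d$, where $C_0$ is a sufficiently large absolute constant. The supremum of $U_n$ over admissible models has the following order.

(a) Over those with $\lambda\{x>Mt\}\le K^{-t}$ for all integers $t\ge1$:
$$\min\big\{1,\sqrt{d\log(MH)/n}\big\}.$$

(b) Over those with $\sum_xx\lambda(x)\le M$:
$$\min\big\{1,\sqrt{d(H\log K+\log M)/n}\big\}.$$

(c) Over those with $\sum_x\lambda(x)\log(1/\lambda(x))\le h$:
$$\min\{1,(dh/n)^\beta\},\qquad\beta=\frac{\log(1/\gamma)}{\log K}.$$

*Proof:* In (a), $N_t=Mt$ is a profile. In (b), Markov's inequality gives the profile $N_t=MK^t$. In both cases $\varphi_t$ is nondecreasing and concave as a function of real $t\ge1$. The weights in $\Phi_n$ have mean $H$ and put mass at least $1/4$ on $t\ge H$. Hence $\varphi_H/4\le\Phi_n\le\varphi_H$.

For (b) we must also check the mean of the example. Its layer $t+1$ has mass at most $K^{-t}$. By (4), the mean is at most

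$$2+\sum_{t\ge1}K^{-t}\big(2d\sqrt{MK^t}+9t\big)\le20+5d\sqrt M\le M.$$

In (c), Markov's inequality applied to $\log(1/\lambda(x))$ gives the profile $N_t=\exp(hK^t)$. For the upper bound we may assume $n>dh$. Let $s$ be least with $dhK^s\ge n$. Then

$$\Phi_n\le\gamma^{s-1}+\sum_{t<s}\gamma^{t-1}K^{(t-s+1)/2}\le C\gamma^s\le C(dh/n)^\beta.$$

For the lower bound, let $s\ge1$ instead be least with $dhK^s\ge4n$. Take $N_t=256d^2t$ for $t<s$, and $N_t=256d^2te^{n/d}$ for $t\ge s$. The layer index in the example has bounded entropy, since layer $t$ has mass at most $2^{1-t}$. So the entropy of $\lambda$ is at most

$$C+\sum_{t\ge1}K^{-t}\log N_t\le C\log2d+2K^{-s}n/d\le h.$$

Finally, $\Phi_n\ge\gamma^{s-1}\ge\min\{1,(dh/4n)^\beta\}$, and $\beta<1/2$. ∎

*Remarks.* 1. By the bounded differences inequality, the uniform error exceeds $U_n+\sqrt{\log(1/\delta)/2n}$ with probability at most $\delta$. In the units of [7], case (b) thus shows that

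$$n=O\Big(\frac{R^2H^2}{\epsilon^2}\Big(dH\log K+d\log M+\log\frac1\delta\Big)\Big)$$

runs suffice. Conversely, the uniform error has variance at most $1/n$, and our examples have $U_n\ge c/\sqrt n$. By the Paley–Zygmund inequality, their error exceeds $U_n/2$ with probability at least $c$.

2. For nonconvex classes, changing the simulator cannot rescue (1). Take two copies of $\mathbb Z_N$ with uniform $\lambda$. Let $P_\theta$ send $x$ in the first copy to $x+\theta$ in the second, whose states are absorbing. The transitions are deterministic, $K=2$, and all values are equal. Three cyclic intervals produce at most six patterns, so $\text{P-dim}(\mathcal F)\le2$.

Give the second copy independent fair rewards in $\{0,1\}$. The set of initial states sampled from the first copy has at least $N/n^2$ disjoint translates. As $N\to\infty$, with probability tending to one, some translate has all rewards 1 and another has all rewards 0. Hence some reward function gives $U_n\ge1/4-o(1)$.

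## V. LEARNING AN UNKNOWN POLICY

We return to the learning problem of [7]. The learner knows the model and observes $(z_i,G_P(z_i))$ for $i\le n$, where $P\in\mathcal P$ is unknown. It does not see the trajectories. It outputs some $Q\in\mathcal P$, and its best possible error is

$$I_n=\inf_{\text{learners}}\ \sup_{P\in\mathcal P}\mathbb E|V(Q)-V(P)|.$$

The upper bound below uses a fitted policy as a control variate, a standard device in Monte Carlo integration [11]. The lower bound uses rarely observed bits, as in [6]. The work lies in fitting many such bits into each dimension of an admissible model.

*Theorem 2:* Let $K\ge2$, $3/4\le\gamma<1$ and $M\ge256d^2$. Put $D=d(H\log K+\log(Mn))$. Over admissible models whose initial distribution has mean at most $M$,

$$\sup I_n\asymp\min\Big\{\frac1{\sqrt n},\frac{\sqrt D}n\Big\}.$$

*Proof:* *Upper bound.* Let $\ell=\lfloor n/2\rfloor$, and choose $Q_0\in\mathcal P$ that reproduces the first $\ell$ outputs. Write $\Delta=G_P-G_{Q_0}$. We claim that, at a fresh input,

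$$\mathbb E\Delta^2\le C\min\{1,D/n\}.\tag{5}$$

Since $|\Delta|\le1$, we may assume $n>d$, and hence $2\ell\ge d$.

Fix $t\ge1$ and let $B=\{x\le MnK^t\}$. Under any kernel in $\mathcal P$, the path $x_0,\dots,x_t$ lies in $B$ except with probability $2/n$. Let $G^t$ be the sum of the first $t$ terms of the return, so that $0\le G-G^t\le\gamma^t$.

For $Q\in\mathcal P$, let $A_Q$ be the set of inputs on which the paths of both $P$ and $Q$ lie in $B$ and $|G_P^t-G_Q^t|>\gamma^t$. With $P$ fixed, the indicators of these sets form a $B$-local family. The set $A_{Q_0}$ contains none of the first $\ell$ inputs.

We use the double-sampling bound of [3]. If a family of sets has at most $\Gamma$ traces on any $2\ell$ points, and $\alpha\ell\ge8$, then the probability that some member of measure at least $\alpha$ misses $\ell$ independent points is at most $2\Gamma2^{-\alpha\ell/2}$.

Integrating over $\alpha$ and using Lemma 1(a), the expected measure of $A_{Q_0}$ is at most $Cd\log(MnK^t)/n$. Outside $A_{Q_0}$ and the two events of leaving $B$, we have $|\Delta|\le2\gamma^t$. Therefore

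$$\Pr(|\Delta|>2\gamma^t)\le\frac{Cd(t\log K+\log(Mn))}n.$$

Combining this with the pointwise inequality

$$\Delta^2\le4(1-\gamma^2)\sum_{t\ge1}\gamma^{2(t-1)}\mathbf 1\{|\Delta|>2\gamma^t\}$$

proves (5).

Now compute

$$\tilde V=V(Q_0)+\frac1{n-\ell}\sum_{i>\ell}\Delta(z_i).$$

Given the first $\ell$ runs, this is unbiased for $V(P)$. Its mean square error is at most $2\mathbb E\Delta^2/n$. Output a $Q$ that minimizes $|V(Q)-\tilde V|$ to within $1/n$. Then $|V(Q)-V(P)|\le2|\tilde V-V(P)|+1/n$, which gives the upper bound.

*Lower bound.* Put

$$T=\lceil H\rceil,\qquad m_0=\Big\lfloor\frac14\log_2\frac{MnK^{T-1}}{2d^2}\Big\rfloor,$$

$$d'=\min\{d,n\},\qquad m=\min\{m_0,\lfloor n/d'\rfloor\},\qquad b=d'm.$$

Then $c\min\{n,D\}\le b\le n$. This is immediate if $n\le d$. If $n>d$, it follows from $(Mn/d^2)^3\ge Mn$ and $K^{T-1}/2\ge K^{H/2}$.

The chain moves deterministically along $1,2,\dots,T$ with reward zero. All other states are absorbing. From $T$ it enters each of $b$ segments with probability $1/(4n)$, and otherwise enters the state $T+1$, which has reward zero.

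The segments are indexed by $(k,a)$ with $k\le d'$ and $a\le m$, and the parameter is $\theta\in\{0,\dots,2^m-1\}^{d'}$. We now use a different kind of segment. In units of $4^{-m}$ of its mass, segment $(k,a)$ consists of:

- a left buffer, with $\theta_k$ units and reward 0;
- $4^m-2^m$ consecutive pairs of states, with rewards 0 and 1 in that order;
- a right buffer, with $2^m-\theta_k$ units and reward 0.

Each pair receives one unit. That unit goes to the state whose reward equals $\theta_{k,a}$, the $a$th binary digit of $\theta_k$.

At the two states of pair $i$, the cumulative masses within the segment are $\theta_k+i-\theta_{k,a}$ and $\theta_k+i$ units. Both are nondecreasing in the integer $\theta_k$, as are those at the buffers. So Lemma 3 applies.

Give state $i\le T$ weight $K^{1-i}$, and each absorbing state $y$ weight $K^{1-T}\sup_\theta P_\theta(T,y)$. The total lies in $[1,3]$; normalize to obtain $\lambda$. Then $\lambda P_\theta\le K\lambda$ on $1,\dots,T$, and $\lambda P_\theta\le2\lambda$ on the absorbing states.

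The segments contain at most $2b4^m$ states, of total weight at most $K^{1-T}b/(2n)$. Hence the mean of $\lambda$ is at most

$$6+\frac{b^24^mK^{1-T}}n\le6+\frac{d^216^mK^{1-T}}n\le6+\frac M2\le M.$$

The value has the form $V(\theta)=V_0+\kappa\sum_{k,a}\theta_{k,a}$, where $V_0$ and $\kappa$ do not depend on $\theta$, and

$$\kappa\ge\lambda(1)\gamma^{T-1}\frac{1-2^{-m}}{4n}\ge\frac1{96n}.$$

Consider the noise that a run uses on leaving state $T$. If it falls in segment $(k,a)$, at relative position in $(2^{-m},1-2^{-m}]$, the output depends on $\theta$ only through $\theta_{k,a}$. Call the rest of the segment its *margin*.

Call the digit $(k,a)$ *hidden* if no run falls in segment $(k,a)$ and no run falls in the margin of any segment of coordinate $k$. This event depends only on the inputs. It has probability at least

$$1-\frac14-\frac{m2^{1-m}}4\ge\frac12.$$

The outputs do not depend on the hidden digits.

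Choose $\theta$ uniformly, and let $Y$ be the number of hidden digits. Condition on the inputs, the other digits and the learner's randomness. Then $V(Q)$ is fixed, while $V(\theta)$ is a constant plus $\kappa$ times a Binomial$(Y,1/2)$ variable. By symmetry and the moment inequality used in Lemma 4, the conditional expected error is at least $\kappa\sqrt Y/4$. Since $\mathbb E\sqrt Y\ge\mathbb EY/\sqrt b\ge\sqrt b/2$, we obtain $I_n\ge c\sqrt b/n$. ∎

## VI. NONSTATIONARY POLICIES AND PARTIAL OBSERVABILITY

Theorem 2 of [7] concerns partially observable processes under policies with memory. It bounds the pseudo-dimension at each step by $d$. It also assumes that the law of the state and history at each time is at most $K$ times a reference law. Its complexity term contains $dT\log KT$ in place of $dT\log K$.

That statement also needs a further hypothesis. Start at a fixed state, enter a block of order $m$ with $d=1$, and remain at the state reached. Let the observations be constant, and let only the first action be random. The kernels have pseudo-dimension at most one at each step. The law of the state and history is affine in $\theta\in[0,1]$, so it is at most twice the law at $\theta=1/2$. Yet when the state is generated by the simple simulation model, Lemma 4 gives

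$$U_n\ge\tfrac18\min\big\{1,\sqrt{m/n}\big\},$$

and $m$ is arbitrary.

A first moment again restores a bound. We state it for time-varying kernels, with the dimension condition placed on the simulation functions, as in [7, Lemma 6]. The upper bound covers policies with memory when the pairs of states and histories are enumerated and simulated as the state. The lower bound uses no memory.

*Theorem 3:* Let $K\ge2$, $3/4\le\gamma<1$ and $M\ge256d^2$. Consider families of time-varying kernels whose simulation functions have pseudo-dimension at most $d$ at each step. Suppose that, for every $t\ge0$, there is a distribution $\lambda_t$ of mean at most $M$ such that the law of $x_t$ is at most $K\lambda_t$ under every member of the family. Over these models,

$$\sup U_n\asymp\min\Big\{1,\sqrt{\frac{dH\log(KMH)}n}\Big\}.$$

*Proof:* Fix $t$ and apply Lemma 2 with $v=dt$ and $B_k=\{x\le KM(t+1)2^k\}$. Its hypothesis follows from Markov's inequality and a union bound over time. The deviation of $r(x_t)$ is then at most $C\sqrt{dt\log(KMt)/n}$.

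Average over $t$ with weights $(1-\gamma)\gamma^{t-1}$, under which $\mathbb Et=H$ and $\mathbb Et^2\le2H^2$. Jensen's inequality and $\log t\le\log H+t/H$ give the upper bound.

For the lower bound, put $T=\lfloor H\rfloor$ and $m=\lfloor\frac18\log_2(KMT)\rfloor$. The chain starts at state 1, which has reward $1/2$. At each time $t\le T$, it leaves state 1 with probability $1/T$ and enters a block of order $m$. After time $T$, state 1 is absorbing. From the block, the chain moves to one of the absorbing states $2,3,4$, keeping its reward.

The block has the same states at all times, but uses $d$ new coordinates of $\theta\in[0,1]^{dT}$ at each time. So Lemma 3 applies at each step.

Let $w_t(y)=\sup_\theta\Pr_\theta(x_t=y)$. Only the probabilities of the buffers depend on $\theta$. By (2), $w_t$ has total mass at most 2, and mass at most $2/T$ on the block. Take $\lambda_t=w_t/K$, and add the missing mass at state 1. Its mean is at most $4+4d\,16^m/(KT)\le M$.

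Lemma 4 applies to $dmT$ pairs. For each of them,

$$W_s\ge\gamma^{T-1}\ge\frac14,\qquad p_s\ge\frac{(1-1/T)^{T-1}}{2dmT}\ge\frac1{6dmT}.$$

Thus $U_n\ge\frac1{96}\min\{1,\sqrt{dmT/n}\}$. ∎

## VII. CONCLUSIONS

Finite pseudo-dimension and the condition $\lambda P\le K\lambda$ ensure uniform convergence of simulated values, but they give no rate. For $\gamma\ge3/4$ and profiles with $N_t\ge256d^2t$, we have determined the worst-case rate up to absolute constants. The quantity $t\log K$ in [7] must be replaced by $\log N_t$, where $N_t$ states carry all but $K^{-t}$ of the initial mass.

Under a first-moment bound, the complexity terms of [7] have the right order in the horizon, for both stationary and nonstationary policies. Under the same bound, learning a stationary policy of the right value is much cheaper than uniform estimation. Two cases remain open: the learning rate for general profiles, and the sharp uniform rate for $\gamma<3/4$.

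## APPENDIX

We prove Lemma 1.

*Proof:* (a) Each bit $\mathbf 1\{f_P(x,\omega_i)=y\}$ is determined by two threshold tests. Sauer's lemma [1] says that $q\ge d$ such tests show at most $(eq/d)^d$ patterns.

In the stationary case there are at most $2\ell tN^2\le2\ell N^3$ tests. In the time-varying case, apply Sauer's lemma at each step. This gives at most

$$(2e\ell N^2/d)^{dt}\le(2e\ell N^3/v)^v$$

patterns.

(b) We first use Dudley's packing argument [5]. Suppose $q$ members of the family are pairwise more than $\eta$ apart in $L_2(\nu)$, where $\nu$ is a probability measure and $0<\eta\le1$. Each pair differs on a set of measure greater than $\eta^2$. So

$$\ell=\max\{v,\lceil2\eta^{-2}\log q\rceil\}$$

independent points separate all pairs with positive probability. With $y=(\log q)/v$, part (a) gives

$$e^y\le2eN^3(1+2y)\eta^{-2}\le8eN^3e^{y/2}\eta^{-2}.$$

Hence $q\le(5N^2/\eta)^{4v}$. The same bound holds for the covering number.

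We now apply [4, Corollary 5.1]. Suppose a class of functions bounded in absolute value by 1 has $L_2(\nu)$ covering numbers at most $(A/\eta)^w$, for all finitely supported $\nu$ and all $0<\eta\le1$, where $A\ge e$ and $w\ge1$. If its second moments are at most $\sigma^2\le1$, its deviation is at most

$$C\Big(\sigma\sqrt{\frac{w\log(A/\sigma)}n}+\frac{w\log(A/\sigma)}n\Big).$$

Take $A=5N^2$ and $w=4v$, and use $g_P^2\le g_P$ and $N\ge2$. ∎
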